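# EXACT STEPUP PROCEDURES: THE DUNNETT–TAMHANE CONJECTURE FOR ONE-SIDED NORMAL TESTS WITH $\rho\ge 0$ AND $\alpha\le 1/2$, AND THE $k$-FWER UNDER INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

A stepup procedure is the closure of a family of local tests, and it uses its full level when each of these tests has size exactly $\alpha$. This requirement determines the critical values recursively, but it yields a valid procedure by closure only if the recursion has a monotone solution. Dunnett and Tamhane (1992) conjectured that it does for equicorrelated normal and $t$ statistics. In this article, the conjecture is proved for one-sided normal tests with known variance, for any number of hypotheses, any common correlation $0\le\rho<1$ and any $\alpha\le 1/2$. The corresponding problem for the $k$-FWER, the probability of $k$ or more false rejections, is solved for independent $p$-values, for every $k$ and every $\alpha\in(0,1)$. Under independence, the resulting procedure dominates Sarkar's generalized Hochberg procedure, and no valid procedure improves it uniformly. Both proofs study the acceptance probability of a local test as a function of the number of statistics.

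**1. Introduction.** Suppose that $n$ null hypotheses are to be tested at once on the basis of their $p$-values. The familywise error rate (FWER) is the probability that some true hypothesis is rejected, and the $k$-FWER is the probability that at least $k$ are rejected. Guo and Rao (2008) extended the closure principle to the $k$-FWER and identified the local tests whose closure is a given stepup procedure. Their theorem leads to a natural question. Can all these local tests be given size exactly $\alpha$, so that no part of the error rate is wasted?

For $k=1$, the question has a long history. Rom (1990) proposed such exact critical values for independent statistics, as an improvement on those of Hochberg (1988). Dunnett and Tamhane (1992) proposed them for equicorrelated normal and $t$ statistics, as arise in comparing treatments with a control. They conjectured, on numerical evidence, that the defining equations always have a monotone solution. Dalal and Mallows (1992) proved this under independence. Under dependence, Sarkar (2000) obtained results for the first few constants, while Finner and Roters (1998) showed that exchangeability alone is not sufficient. The optimality theorem of Lehmann, Romano and Shaffer (2005) for stepup procedures takes monotonicity as an assumption. We know of no earlier proof of the conjecture for all $n$ at any $\rho>0$.

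Less is known for $k\ge2$. Romano and Shaikh (2006) constructed stepup procedures under arbitrary dependence. Sarkar (2008) generalized Hochberg's procedure under independence and a form of positive dependence, and Guo and Romano (2007) derived a stepdown procedure for independent $p$-values from binomial quantiles. These works do not provide an exact stepup procedure under independence.

In this paper, we prove two existence theorems.

* For independent $p$-values, exact monotone critical values exist for all $n$, $k$ and $\alpha\in(0,1)$ (Theorem 4.1). The case $k=1$ gives a short proof of the Dalal–Mallows theorem.
* For $k=1$ and one-sided tests of normal means with known variance, they exist for all $n$, all common correlations $0\le\rho<1$ and all $\alpha\le1/2$ (Theorem 5.1).

Two consecutive defining equations say that a certain sequence of probabilities takes the same value at two consecutive sample sizes. The next critical value lies on the correct side if the sequence then decreases. Under independence this follows from log-concavity. Under correlation the sequence is only a mixture of log-concave sequences. We then bound the spacings of the critical values already constructed, and use these bounds to obtain a linear inequality that can be integrated over the common factor.

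The remainder of the paper is arranged as follows. Section 2 introduces the notation and the defining equations. Section 3 studies the local tests. Section 4 treats the $k$-FWER under independence, and Section 5 treats the Dunnett–Tamhane procedure. Section 6 lists the cases that remain open.

**2. Basic Setting.** Let $P_{(1)}\le\cdots\le P_{(n)}$ be the ordered $p$-values of $H_1,\ldots,H_n$. Fix $1\le k\le n$ and $0<\alpha<1$. If $V$ true hypotheses are rejected, the $k$-FWER is $P\{V\ge k\}$.

Given $\alpha_k\le\cdots\le\alpha_n$, let $R$ be the largest $i\ge k$ with $P_{(i)}\le\alpha_i$, and let $R=k-1$ if there is no such $i$. The stepup procedure, in the form used by Guo and Rao (2008), rejects the hypotheses with the $R$ smallest $p$-values. For a set $I$ of $m\ge k$ indices, with ordered $p$-values $P_{j:I}$, its local test rejects on the event

$$(2.1)\qquad E_I=\{P_{j:I}\le\alpha_{n-m+j}\text{ for some }j\in\{k,\ldots,m\}\}.$$

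The inclusion in the following lemma is contained in their Theorems 3.1 and 4.4.

LEMMA 2.1. *Let $I$ index the true hypotheses, with $m=|I|\ge k$. Then $\{V\ge k\}\subseteq E_I$. The two events agree whenever all $p$-values outside $I$ are at most $\alpha_{n-m+k}$.*

PROOF. If $V=j\ge k$, then $k\le R\le n-m+j$, so $P_{j:I}\le\alpha_R\le\alpha_{n-m+j}$. Conversely, suppose that $P_{j:I}\le\alpha_{n-m+j}$ for some $j\ge k$ and that the stated condition holds. Then at least $n-m+j$ of the $p$-values are at most $\alpha_{n-m+j}$. Hence $R\ge n-m+j$ and $V\ge j$. □

Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and put $\bar\Phi=1-\Phi$. In the normal model, $T_1,\ldots,T_n$ are jointly normal with means $\mu_i$, unit variances and common correlation $\rho\in[0,1)$. The hypotheses are $H_i:\mu_i\le0$, and $P_i=\bar\Phi(T_i)$. When the means are zero, the statistics $T_i/\sqrt{1-\rho}$ are distributed as

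$$(2.2)\qquad X_i=Z+\varepsilon_i,\qquad Z\sim N(0,\tau^2),\quad \varepsilon_i\sim N(0,1),\quad \tau^2=\frac{\rho}{1-\rho},$$

where $Z,\varepsilon_1,\varepsilon_2,\ldots$ are independent. The case $\rho=0$ represents any independent uniform $p$-values.

Let $X_{1:s}\le\cdots\le X_{s:s}$ be the ordered values of $X_1,\ldots,X_s$. We seek constants $d_1,d_2,\ldots$ such that

$$(2.3)\qquad P\{X_{i:r+k-1}\le d_i,\ i=1,\ldots,r\}=1-\alpha,\qquad r=1,2,\ldots.$$

For $k=1$, these are the equations of Dunnett and Tamhane. If they have an increasing solution, put

$$(2.4)\qquad c_r=P\{X_1>d_r\},\qquad \alpha_i=c_{n-i+1},\quad k\le i\le n.$$

Equation (2.3) then says that $P(E_I)=\alpha$ when $|I|=r+k-1$ and the statistics in $I$ follow (2.2). We call the procedure with the critical values (2.4) the *exact stepup procedure*.

**3. Exact Local Tests.** In this section, we reduce the existence problem to one inequality for each $r$.

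Let $d_1<\cdots<d_r$ be given, and put $d_0=-\infty$. Write $P_z$ for probability given $Z=z$, and define

$$x_i=P_z\{X_1>d_i\},\qquad p_i=P_z\{d_{i-1}<X_1\le d_i\}.$$

For $s\ge0$, let $h_r(s)$ be the $P_z$-probability that $X_1,\ldots,X_s$ are all at most $d_r$ and that, for each $i<r$, at least $i$ of them are at most $d_i$. This is a polynomial in $p_1,\ldots,p_r$, and it is positive exactly when $s\ge r-1$. Put $a_0=1$ and

$$a_j=P_z\{X_{i:j}\le d_i,\ i=1,\ldots,j\},\qquad 1\le j\le r.$$

Then $h_r(r-1)=a_{r-1}$ and $h_r(r)=a_r$. All these quantities are functions of $z$, and $E$ denotes their expectation over $Z$.

A nonnegative sequence $f$ is *log-concave* if its support is an interval and $f(s)^2\ge f(s-1)f(s+1)$ for all $s\ge1$. Walkup (1976) proved that if $f$ and $g$ are log-concave, so is their binomial convolution

$$(f\circledast g)(s)=\sum_{e=0}^s\binom se f(s-e)g(e).$$

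If, moreover, $g(0)>0$ and the inequality for $f$ is strict at $s$, then the inequality for $f\circledast g$ is strict at $s$. This is clear when $(f\circledast g)(s-1)=0$. Otherwise, increase $f(s+1)$ slightly, set the later terms of $f$ to zero, and apply Walkup's theorem. The change increases the convolution at $s+1$ and leaves it unaltered at $s-1$ and $s$.

LEMMA 3.1. *The following statements hold.*

*(i) The sequence $h_r$ is log-concave. If $r\ge2$, the inequality is strict at every $s\ge r-1$.*

*(ii) For $s\ge r-1$, the ratio $h_r(s+1)/h_r(s)$ is nondecreasing in each of $p_1,\ldots,p_r>0$.*

*(iii) If $r\ge2$ and $s\ge r-2$, then*

$$(3.1)\qquad h_r(s)=(1-x_r)^s-\sum_{j=0}^{r-2}\binom sj a_j(x_{j+1}-x_r)^{s-j}.$$

PROOF. (i) We have $h_1(s)=p_1^s$, and $h_2(s)=(p_1+p_2)^s-p_2^s$ satisfies

$$h_2(s)^2-h_2(s-1)h_2(s+1)=p_1^2\{p_2(p_1+p_2)\}^{s-1}>0.$$

Counting the observations in $(d_r,d_{r+1}]$ gives

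$$(3.2)\qquad h_{r+1}=f\circledast g,\qquad f(s)=h_r(s)1\{s\ge r\},\quad g(s)=p_{r+1}^s.$$

The assertion follows by induction.

(ii) Write $f\preceq f'$ if $f(a)f'(b)\ge f(b)f'(a)$ whenever $a<b$. This relation is preserved by a common truncation. It is also preserved by ordinary convolution with a log-concave $g$, because

$$\begin{aligned}&(f*g)(s)(f'*g)(s+1)-(f*g)(s+1)(f'*g)(s)\\&\quad=\sum_{a<b}\{f(a)f'(b)-f(b)f'(a)\}\{g(s-a)g(s+1-b)-g(s+1-a)g(s-b)\}\ge0.\end{aligned}$$

This is the composition formula of total positivity (Karlin, 1968). After division by $s!$, (3.2) is an ordinary convolution of two log-concave sequences. Increasing $p$ increases the sequence $p^s/s!$ in the order $\preceq$. Changing one factor at a time, we find by induction that increasing any $p_i$ increases $h_r(s)/s!$ in this order.

(iii) Suppose that all $s$ observations are at most $d_r$, and that the first condition to fail has index $j+1$. Then $j$ observations satisfy the event defining $a_j$, and the other $s-j$ lie in $(d_{j+1},d_r]$. Summing over $j$ gives (3.1), which is the classical first-crossing decomposition for order statistics. □

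Now put $m=r+k-1$ and

$$(3.3)\qquad G(s)=\sum_{e=0}^{\min(s,k-1)}\binom se x_r^e\,h_r(s-e).$$

This is the $P_z$-probability that at most $k-1$ of $X_1,\ldots,X_s$ exceed $d_r$ and that at least $i$ of them are at most $d_i$ for each $i<r$.

LEMMA 3.2. *Suppose that $d_1<\cdots<d_r$ solve the first $r$ equations in (2.3).*

*(i) $EG(m)=1-\alpha$. Also, $EG(m-1)=1-\alpha$ if $r\ge2$, and $G(m-1)=1$ if $r=1$.*

*(ii) If $EG(m+1)<1-\alpha$, then the next equation has exactly one solution $d_{r+1}$. It satisfies $d_{r+1}>d_r$ and*

$$(3.4)\qquad E\left[a_r\left\{\binom{m+1}{k}x_{r+1}^k-\binom mk x_r^k\right\}\right]\ge0,$$

*with strict inequality if $r\ge2$.*

PROOF. (i) The event defining $G(m)$ is the event in equation $r$. With $m-1$ observations, the conditions indexed by $i<r$ already imply that at most $k-1$ observations exceed $d_r$.

(ii) With $d_{r+1}=d\ge d_r$, the conditional probability in equation $r+1$ is

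$$(3.5)\qquad G(m+1)+\binom{m+1}{k}a_r\{x_r^k-\bar\Phi(d-z)^k\}.$$

The second term accounts for the outcomes with exactly $r$ observations at most $d_r$. The expectation of (3.5) is continuous and strictly increasing in $d$, and it is below $1-\alpha$ at $d=d_r$. Its limit as $d\to\infty$ is $P\{X_{i:m+1}\le d_i,\ i\le r\}$. This exceeds $1-\alpha$, since an extra observation preserves the event in equation $r$ and can also create it. No $d<d_r$ is a solution, because the probability is nondecreasing in $d$. This proves existence and uniqueness.

An extra observation destroys the event defining $G(m)$ only if it exceeds $d_r$ and exactly $k-1$ earlier observations do so. Therefore

$$G(m)-G(m+1)\le\binom m{k-1}a_rx_r^k.$$

For $r\ge2$ the inequality is strict, since the extra observation can also create the event. Substituting in (3.5) and taking expectations gives (3.4). □

**4. Stepup Procedure under Independence.** In this section $\rho=0$, so that $Z=0$ and $x_r=c_r$.

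THEOREM 4.1. *Let $\rho=0$, $k\ge1$ and $0<\alpha<1$. The following statements hold.*

*(i) The equations (2.3) have a unique solution, and it is strictly increasing.*

*(ii) $\binom{r+k-1}{k}c_r^k\ge\alpha$ for all $r$, with strict inequality for $r\ge3$.*

*(iii) As $r\to\infty$, $rc_r\to\xi$, where $P\{\mathrm{Poisson}(\xi)\ge k\}=\alpha$.*

PROOF. (i) The first equation gives $c_1=\alpha^{1/k}$. Suppose that $d_1<\cdots<d_r$ have been found. By (3.3), $G$ is the binomial convolution of $h_r$ with the log-concave sequence $c_r^e1\{e<k\}$. Hence

$$G(m+1)\le G(m)^2/G(m-1),$$

with strict inequality if $r\ge2$. By Lemma 3.2(i), the right side is $1-\alpha$ if $r\ge2$ and $(1-\alpha)^2$ if $r=1$. Thus $G(m+1)<1-\alpha$, and Lemma 3.2(ii) supplies $d_{r+1}$.

(ii) By (3.4), the sequence $\binom{r+k-1}{k}c_r^k$ is nondecreasing, and it is strictly increasing from $r=2$ on. Its first term is $\alpha$.

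(iii) Among $m=r+k-1$ independent uniform $p$-values, let $N(c)$ count those not exceeding $c$. Equation $r$ states that

$$P\{N(c_i)\ge m-i+1\text{ for some }i\le r\}=\alpha.$$

The event for $i=r$ shows that $\limsup rc_r\le\xi$. By the monotonicity just proved, $rc_r$ converges to some $\xi^*\le\xi$. In particular, $c_i\le C/i$ for a constant $C$.

Fix an integer $L$ and let $r>2L$. Split the indices into the ranges $i\ge r-L$, $r/2\le i<r-L$, $L\le i<r/2$ and $i<L$. This gives

$$\alpha\le P\{N(c_{r-L})\ge k\}+P\{N(2C/r)\ge L\}+P\{N(C/L)\ge r/2\}+P\{N(c_1)\ge m-L\}.$$

The first term tends to $P\{\mathrm{Poisson}(\xi^*)\ge k\}$. By Markov's inequality, each of the next two has upper limit at most $2C/L$. The last tends to zero because $c_1<1$. Letting $L\to\infty$ gives $\xi^*\ge\xi$. □

Under independence, the stepup procedure of Sarkar (2008) uses the constants that give equality in (ii). The exact procedure therefore dominates it. For large $r$, the ratio of the two constants tends to $\xi/(k!\,\alpha)^{1/k}$. At $\alpha=0.05$, this limit is about $1.38$ for $k=5$ and $1.62$ for $k=10$, and it tends to $e$ as $k\to\infty$. Part (iii) also shows that the exact stepup constants are asymptotically equivalent to the stepdown constants of Guo and Romano (2007).

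We next show that no further uniform improvement is possible, whether or not the competing procedure is stepwise.

THEOREM 4.2. *Consider the exact stepup procedure for $\rho=0$.*

*(i) It controls the $k$-FWER at level $\alpha$ whenever the true null $p$-values are independent and satisfy $P\{P_i\le u\}\le u$ for all $u\in(0,1)$.*

*(ii) Suppose that another procedure, a measurable function of the $p$-values, makes all of its rejections and makes more on a set of positive Lebesgue measure. Then that procedure has $k$-FWER greater than $\alpha$ for some independent $p$-values that are uniform under the true hypotheses.*

PROOF. (i) The event $E_I$ is preserved when $p$-values decrease, so its probability is largest when they are uniform. Apply Lemma 2.1 and (2.3).

(ii) There is a set $B$ of positive measure on which the exact procedure rejects a fixed set $J$, while the other procedure also rejects a hypothesis outside $J$. Choose $K\subseteq J$ with $|K|=k-1$, and put $I=K\cup J^c$. Then $m=|I|\ge k$ and $n-m+k=|J|+1$.

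By Fubini's theorem, the $p$-values in $J\setminus K$ can be fixed so that the corresponding section of $B$ has positive measure. These fixed values, if there are any, are at most $\alpha_{|J|}\le\alpha_{n-m+k}$. Let $I$ index the true hypotheses, with independent uniform $p$-values. By Lemma 2.1, the exact procedure has $k$-FWER equal to $\alpha$. On the section of $B$ it makes $k-1$ false rejections, while the other procedure makes at least $k$. □

REMARK 4.1. The constants are computed from the recursions

$$\alpha=\sum_{j=0}^{r-1}\binom{r+k-1}{j}a_jc_{j+1}^{\,r+k-1-j},\qquad a_r=1-\sum_{j=0}^{r-1}\binom rj a_jc_{j+1}^{\,r-j}.$$

For $k=2$ and $\alpha=0.05$, the first three are $0.2236$, $0.1291$ and $0.0953$. We claim no novelty for the statements of Theorem 4.1 when $k=1$; see Rom (1990), Dalal and Mallows (1992), and Finner and Roters (1998).

**5. Dunnett–Tamhane Procedure.** We now turn to correlated statistics and the main result of the paper.

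THEOREM 5.1. *Consider the one-sided normal model of Section 2, with $k=1$, $0\le\rho<1$ and $0<\alpha\le1/2$. The following statements hold.*

*(i) The equations (2.3) have a unique solution, and $d_1<d_2<\cdots$.*

*(ii) For every $n$, the exact stepup procedure controls the FWER at level $\alpha$. If the means in a nonempty set are zero and the others tend to $+\infty$, its FWER tends to $\alpha$.*

*(iii) $c_r\ge\alpha/r$ for all $r$, so the procedure dominates Hochberg's procedure.*

By Section 4 and Lemma 2.1, we may assume that $\rho>0$. Put

$$\lambda=\phi/\bar\Phi,\qquad U=\bar\Phi^{-1},\qquad u_t=U(1/t)\quad(t>1).$$

Thus $u_2=0$, and $U$ is decreasing and convex on $(0,1/2]$. We use three known facts.

* The hazard rate $\lambda$ is increasing and convex (Sampford, 1953).
* Integrating out some variables of a log-concave function leaves a log-concave function (Prékopa, 1973).
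* For convex sets $A,B$ and standard Gaussian measure $\gamma$, one has $2\Phi^{-1}(\gamma(\tfrac12A+\tfrac12B))\ge\Phi^{-1}(\gamma(A))+\Phi^{-1}(\gamma(B))$ (Ehrhard, 1983).

We also use an elementary device. If $g$ is positive and nonincreasing, and $s(z)$ changes sign once, from negative to positive at $z_0$, then

$$(5.1)\qquad E[g(Z)s(Z)]\le g(z_0)\,E[s(Z)].$$

This applies with $g=a_j$. It also applies with $g=a_j/\Phi(d-z)^j$ for any $d\ge d_j$. Indeed, this ratio is the probability of a decreasing event for $j$ independent $N(z,1)$ variables conditioned to be at most $d$, and these conditioned variables increase stochastically with $z$.

In the next three lemmas, $m\ge2$, and $d_1<\cdots<d_m$ are assumed to solve the first $m$ equations in (2.3), with $k=1$ and $\alpha\le1/2$.

5.1. *Location and Spacing of the Critical Values.* The following bounds do not depend on $\rho$ or $\alpha$.

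LEMMA 5.1. *For $j\le m$, $d_j\ge u_{j+1}$. Moreover,*

$$(5.2)\qquad d_2-d_1<0.87,\qquad d_m-d_j\le u_m-u_j\quad(2\le j\le m).$$

PROOF. Ehrhard's inequality for orthants shows that $Q(t)=\Phi^{-1}(\Phi(t)^j)$ is concave. If $d<u_{j+1}$, then $\Phi(d)^j<\{j/(j+1)\}^j\le1/2$, so $Q(d-z)+Q(d+z)\le2Q(d)<0$. Hence $\Phi(d-z)^j+\Phi(d+z)^j<1$ for all $z$, and the symmetry of $Z$ gives $P\{X_{j:j}\le d\}<1/2$. Since $P\{X_{j:j}\le d_j\}\ge1-\alpha\ge1/2$, we obtain $d_j\ge u_{j+1}$.

Now let $j<m$ and $\delta=d_{j+1}-d_j>0$. By (3.4),

$$(5.3)\qquad E[a_j\{(j+1)x_{j+1}-jx_j\}]\ge0.$$

The ratio $x_{j+1}/x_j$ increases from $0$ to $1$ as $z$ increases. Thus (5.1) allows us to replace $a_j$ in (5.3) by $\Phi(d_j-Z)^j$. With $Y=d_j-Z$ and $\psi(t)=E[\Phi(Y)^j\bar\Phi(Y+t)]$, the result is

$$\psi(\delta)\ge\frac j{j+1}\psi(0).$$

Let $E^*$ denote expectation under the law of $Y$ reweighted by $\Phi(Y)^j\bar\Phi(Y)$. Then $\psi'(0)/\psi(0)=-E^*\lambda(Y)$. Since $\psi$ is log-concave by Prékopa's theorem,

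$$(5.4)\qquad \delta\,E^*\lambda(Y)\le\log(1+1/j).$$

We claim that $E^*\lambda(Y)\ge\lambda(u_{j+1})$. If $E^*Y\ge u_{j+1}$, this follows from Jensen's inequality. Otherwise, $E^*Y<u_{j+1}\le d_j$. The logarithmic derivative of the reweighted density has mean zero, so

$$E^*\lambda(Y)=jE^*\lambda(-Y)+\frac{d_j-E^*Y}{\tau^2}\ge j\lambda(-u_{j+1})=\lambda(u_{j+1}),$$

again by Jensen's inequality. This proves the claim.

For $j=1$, (5.4) now gives $\delta\le\sqrt{\pi/2}\,\log2<0.87$. For $j\ge2$,

$$\log(1+1/j)=\int_{u_j}^{u_{j+1}}\lambda(t)\,dt\le(u_{j+1}-u_j)\lambda(u_{j+1}),$$

so $\delta\le u_{j+1}-u_j$. Summing these bounds gives (5.2). □

5.2. *Two Inequalities.* From now on, write

$$x=x_m,\qquad w=1-x,\qquad h=h_m,\qquad \beta=\min\left\{\frac12,\ \frac{13}{6(m+1)}\right\}.$$

Thus $\beta=1/2$ for $m=2,3$, and $\beta=13/\{6(m+1)\}$ for $m\ge4$. The first inequality holds on average over $Z$.

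LEMMA 5.2. $E[a_{m-1}\,x(x-\beta)]<0$.

PROOF. By (5.1), it suffices to show that $E\Psi(Y)<0$, where $Y=d_m-Z$ and

$$\Psi(y)=\Phi(y)^{m-1}\bar\Phi(y)\{\bar\Phi(y)-\beta\}.$$

Let $f$ be the density of $Y$. It is normal with center $d_m\ge u_{m+1}>0$.

If $m=2$ or $3$, then for $y>0$ we have $0<\Psi(-y)\le-\Psi(y)$ and $f(-y)<f(y)$. This proves the assertion in these cases.

Let $m\ge4$. Put $y_0=U(\beta)<u_{m+1}$ and $y_1=2u_{m+1}-y_0$. The function $\Psi$ is positive below $y_0$ and negative above it. Also, $f\le f(y_0)$ below $y_0$, and $f\ge f(y_0)$ on $[y_0,y_1]$. Since $\Phi/\phi$ is increasing, it follows that

$$E\Psi(Y)<f(y_0)\int_{-\infty}^{y_1}\Psi(y)\,dy\le f(y_0)\frac{\Phi(y_0)}{\phi(y_0)}\int_{\bar\Phi(y_1)}^1t(1-t)^{m-2}(t-\beta)\,dt.$$

By log-concavity of $\bar\Phi$,

$$\bar\Phi(y_1)\le\frac1{\beta(m+1)^2}\le t_0:=\frac1{2(m+1)}.$$

As $t_0<\beta$, the last integral is at most

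$$\int_{t_0}^1t(1-t)^{m-2}(t-\beta)\,dt=\frac{(1-t_0)^{m-1}}{m+1}\left\{t_0^2-\frac{1+(m-1)t_0}{6m(m-1)}\right\}.$$

This is negative, because $3m(m-1)<(3m+1)(m+1)$. □

The second inequality holds for every value of the common factor. It takes the place of log-concavity in the proof of Theorem 4.1.

LEMMA 5.3. *Put $\theta=1-\beta+x$. For every $z$,*

$$(5.5)\qquad h(m+1)-w\,h(m)\le\theta\,\{h(m)-w\,h(m-1)\}.$$

PROOF. For $0\le j\le m-2$, put $q_j=x_{j+1}-x$ and $l=m-j\ge2$. By (3.1),

$$(5.6)\qquad h(s)=w^s-\sum_{j=0}^{m-2}\binom sj a_jq_j^{\,s-j},\qquad s\ge m-2.$$

*Step 1: bounds on $q_j$ for $j\ge1$.* Let $y=d_m-z$ and $\Delta=u_m-u_{j+1}\in(0,u_m]$. Then $x=\bar\Phi(y)$, and (5.2) gives $x_{j+1}\le\bar\Phi(y-\Delta)$.

The function $L=\log(\Phi/\bar\Phi)$ has derivative $\lambda(y)+\lambda(-y)$, which is even and convex. Thus $L(y)-L(y-\Delta)$ is nondecreasing in $|y-\Delta/2|$. For $0\le y\le u_m$, it is therefore at most

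$$L(u_m)-L(u_{j+1})=\log\{(m-1)/j\}.$$

In other words, $x_{j+1}/(1-x_{j+1})\le(m-1)x/(jw)$. Rearranging gives

$$(5.7)\qquad q_j\le\frac{(l-1)xw}{j+(l-1)x},\qquad \frac1m\le x\le\frac12.$$

In this range, $w/\{j+(l-1)x\}\le1/(j+1)$. For $y\ge u_m$, the function $\Phi(y)-\Phi(y-\Delta)$ is decreasing, so $q_j\le1/(j+1)-1/m$. Combining the two ranges,

$$(5.8)\qquad q_j\le\frac{l-1}{j+1}\max\left(x,\frac1m\right),\qquad x\le\frac12.$$

*Step 2: $q_0\le\theta$.* We first show that

$$(5.9)\qquad 2U(\beta/2)-u_m>0.87.$$

For $m=2,3$, the left side is at least $2u_4-u_3>2(0.674)-0.431$. For $m=4$, it is $2U(13/60)-u_4>2(0.78)-0.675$. Both numbers exceed $0.87$.

For real $t\ge4$, put $s_t=U(13/\{12(t+1)\})\le u_{t+1}$. Since $\lambda(u_t)=t\phi(u_t)$, we have $\lambda(s_t)\le\lambda(u_{t+1})\le(1+1/t)\lambda(u_t)$. Hence

$$\frac d{dt}(2s_t-u_t)=\frac2{(t+1)\lambda(s_t)}-\frac1{t\lambda(u_t)}\ge\frac{2t^2-(t+1)^2}{t(t+1)^2\lambda(u_t)}>0.$$

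This proves (5.9) for all $m$.

Now $\theta-q_0=p_1+2x-\beta$. If this were negative, both $p_1$ and $x$ would be below $1/2$, and convexity would give

$$d_m-d_1=U(x)+U(p_1)\ge2U\left(\frac{x+p_1}2\right)>2U(\beta/2)>u_m+0.87.$$

This contradicts (5.2).

*Step 3: the case $x\le1/2$.* Put

$$v_j=\frac{mq_j}l,\qquad \eta_j=\frac j{m(l+1)}.$$

When (5.6) is substituted in (5.5), the terms $w^s$ cancel. The right side of (5.5) minus the left side becomes

$$\sum_{j=0}^{m-2}\binom{m-1}{j}a_jq_j^{\,l-1}\left\{(w-v_j)(\theta-v_j)-\eta_jv_j^2\right\}.$$

The term $j=0$ is nonnegative, since $\eta_0=0$ and $v_0=q_0\le\min(w,\theta)$. For $j\ge1$, which requires $m\ge3$, it suffices to prove that

$$(5.10)\qquad (1+\sqrt{\eta_j})\,v_j\le\min(w,\theta).$$

Put $\tilde x=\max(1/m,\beta/2)$, and note that $\tilde x\le\beta$ and $m\tilde x\le13/12$.

If $\tilde x\le x\le1/2$, then $\theta\ge w$. By (5.7), $v_j<w$ and

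$$\frac{v_j}{w-v_j}\le\frac{m(l-1)x}{j\{l-(l-1)x\}}\le\frac mj\le\frac1{\sqrt{\eta_j}}.$$

The last inequality is equivalent to $m\le j(l+1)$, which holds because $m=j+l$. This gives (5.10).

If $x<\tilde x$, then $\min(w,\theta)\ge1-\beta$. Using (5.8), $\eta_j\le j/9$ and $l\le m-1$, we get

$$(1+\sqrt{\eta_j})\,v_j\le\frac{13}{12}\cdot\frac{l-1}l\cdot\frac{1+\sqrt j/3}{j+1}\le\frac{13(m-2)}{18(m-1)}\le1-\frac{13}{6(m+1)}\le1-\beta.$$

The third inequality reduces to $5m^2-26m+47\ge0$, which always holds. Thus (5.10) holds again.

*Step 4: the case $x>1/2$.* Here $z>d_m$. We show that $h(m)\le h(m-1)$.

First consider the boundary point $z=d_m$, where $w=1/2$. Since $h(m-2)=0$, applying (5.6) to $h(m-1)-h(m)-h(m-2)/4$ gives

$$h(m-1)-h(m)=\sum_{j=0}^{m-2}\binom mj a_jq_j^{\,l-2}B_j(q_j),\qquad B_j(q)=q^2-\frac lmq+\frac{l(l-1)}{4m(m-1)}.$$

We have $B_0(q)=(q-1/2)^2\ge0$. For $j\ge1$, (5.7) gives

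$$q_j\le q_j^*:=\frac{l-1}{2(m+j-1)}\le\frac l{2m}.$$

Since $B_j$ decreases on $[0,l/(2m)]$,

$$B_j(q_j)\ge B_j(q_j^*)=\frac{j(j-1)(l-1)^2}{4m(m-1)(m+j-1)^2}\ge0.$$

Thus $h(m)/h(m-1)\le1$ at $z=d_m$. As $z$ increases beyond $d_m$, each of $p_1,\ldots,p_m$ decreases. By Lemma 3.1(ii), the ratio remains at most one.

Finally, Lemma 3.1(i) gives

$$h(m+1)-w\,h(m)\le\frac{h(m)}{h(m-1)}\{h(m)-w\,h(m-1)\}.$$

The expression in braces is nonnegative, because an extra observation at most $d_m$ preserves the event defining $h$. Since $x>1/2\ge\beta$, we have $\theta>1$, and (5.5) follows. □

5.3. *Existence of the Procedure.* We can now complete the induction.

PROOF OF THEOREM 5.1. (i) The first equation determines $d_1$. For $k=1$, the sequence $G$ in (3.3) is $h_r$. Since $h_1(2)=a_1^2<a_1$, Lemma 3.2 gives a unique $d_2$, and $d_2>d_1$.

Suppose that $m\ge2$ and that $d_1<\cdots<d_m$ have been found. Recall that $h(m-1)=a_{m-1}$ and $h(m)=a_m$. Rearranging (5.5) gives

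$$h(m+1)-a_m\le(1-\beta)(a_m-a_{m-1})+a_{m-1}\,x(x-\beta).$$

The first term on the right has expectation zero, because $Ea_m=Ea_{m-1}=1-\alpha$. The second has negative expectation by Lemma 5.2. Hence $Eh(m+1)<1-\alpha$. Lemma 3.2 gives a unique $d_{m+1}$, and $d_{m+1}>d_m$.

(ii) Under the true hypotheses, the probability of $E_I$ is largest when their means are zero, and it then equals $\alpha$. Both assertions follow from Lemma 2.1.

(iii) Apply (5.1) with $g=a_j$ to (5.3). This gives $(j+1)c_{j+1}\ge jc_j$ for all $j$, and $c_1=\alpha$. □

Theorem 5.1 shows that the monotonicity assumed by Lehmann, Romano and Shaffer (2005, Section 4) holds in the one-sided equicorrelated normal model with $\rho\ge0$ and $\alpha\le1/2$.

REMARK 5.1. Suppose that treatments with a common sample size $N_1$ are compared with a control of size $N_0$, with normal responses of known common variance. Then $\rho=N_1/(N_0+N_1)$. Theorem 5.1 therefore covers one-sided comparisons with a control for any number of treatments and any control size.

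**6. Concluding Remarks.** The closure principle identifies the local tests of a stepup procedure, but it does not say whether they can all be made exact. We have shown that they can for the $k$-FWER under independence, and for the FWER with one-sided equicorrelated normal statistics when $0\le\rho<1$ and $\alpha\le1/2$.

The conjecture of Dunnett and Tamhane also concerns two-sided tests and $t$ statistics, and we have not proved it in those cases. The reduction in Section 3 extends to them, since the statistics remain conditionally independent. For $t$ statistics, however, the conditional spacings are multiplied by an unbounded scale estimate, so the bounds (5.2) are no longer available pointwise.

We have also not treated $\rho>0$ together with $k\ge2$ or with $\alpha>1/2$. By Lemma 3.2, each of these cases comes down to proving $EG(m+1)<EG(m)$.
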